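\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Th}{\ensuremath{\mathcal{T}}}
\newcommand{\DPLLT}{DPLL(\Th)}
\newcommand{\ck}[1]{\mathsf{c}_{#1}}
\newcommand{\sel}[1]{\mathsf{s}_{#1}}
\newcommand{\supv}[1]{\mathsf{sup}_{#1}}

\title{A Short Proof of the Factorial DPLL(T) Lower Bound\\
for a Concurrency Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hadarean, Horn and King studied two partial-order encodings of a program in
which $N$ threads increment a shared counter. They showed that a \DPLLT{}
refutation of either encoding needs at least $N!$ theory lemmas, provided that
it uses only the atoms of the input and that any finite sorts are large enough
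to represent the runs and a violation of the assertion. We give a shorter
proof, which treats both encodings together and makes no use of minimal
conflicts or of their non-interference criterion. Letting the counter skip one
value shows that some learned clause spells out the thread order
$1,\dots,N$. By symmetry, every order is spelled out by a learned clause. We
also give a three-sentence proof of their criterion. If the value sort
represents $0,\dots,2N+1$ without overflow, our argument extends to show that
the optimal number of lemmas is $\lfloor e\,N!\rfloor+O(N^3)$.
\end{abstract}

\section{Introduction}

A satisfiability modulo theories (SMT) solver in the \DPLLT{}
framework~\cite{NOT} refutes a formula by learning theory-valid clauses until
propositional reasoning alone gives a contradiction. When these clauses may
mention only the atoms of the input, a simple arithmetic fact may have to be
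learned again for each case in which it is used. The diamond formulas are the
standard example~\cite{SSB,BDM,Mon}.

Hadarean, Horn and King~\cite{HHK} found the same behaviour in bounded model
checking of concurrent software. For a counter incremented by $N$ threads, they
proved that both a cubic and a quadratic partial-order encoding~\cite{AKT,HK}
require $N!$ theory lemmas. Their proof first establishes a general criterion,
by an extremal argument about partial maps from lemmas to assignments. It then
builds $N!$ assignments, shows with four families of valuations that each
contains a unique minimal conflict, and checks that these conflicts do not
interfere. Finally, it extends the construction to the second encoding.

We argue directly about one learned clause. Run the threads one after another,
and declare the assertion violated. Some lemma must reject this truth
assignment. The violation becomes real if the counter skips a value at any one
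read, so the lemma has to mention every link of the run. The order of the
threads can therefore be read off the lemma, and there are $N!$ orders.

\paragraph{Contributions.}
(1)~We prove the $N!$ bound for both encodings
\cite[Theorems~4.2 and~4.3]{HHK} from the soundness of resolution, one table of
values and symmetry. (2)~We give a direct proof of the general criterion
\cite[Theorem~2.2]{HHK}, although (1) no longer needs it. (3)~For value sorts
that represent $0,\dots,2N+1$, we determine the optimal number of lemmas up to
an additive $N^3+N$. All three results concern proofs over a fixed alphabet.
The size assumptions for (1) and (3) are stated in
Section~\ref{sec:problem}.

\paragraph{Organization.}
Section~\ref{sec:proofs} describes the proof system and proves the criterion.
Section~\ref{sec:problem} lists the clauses of the two encodings, and
Section~\ref{sec:lower} proves the factorial bound. Section~\ref{sec:tight},
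which is not needed for that proof, gives the sharper count.
Section~\ref{sec:concl} discusses related work and the origin of each
ingredient.

\section{Lemmas Forced by an Assignment}
\label{sec:proofs}

\paragraph{Notation.}
Let $\phi$ be a CNF formula over a theory \Th. An \emph{assignment} $M$ gives
each atom of $\phi$ a truth value, without regard to \Th. We identify $M$ with
the set of literals that it makes true. A \emph{valuation} gives the
first-order variables values in a model of \Th. A clause is \emph{\Th-valid} if
it is true under every valuation. A clause \emph{negates} an atom $a$ if it
contains the literal $\lnot a$.

\paragraph{Proofs.}
A \emph{Fixed-Alphabet-\DPLLT{} proof} for $\phi$ is a sequence of clauses
ending in the empty clause. Each is a clause of $\phi$, a resolvent of two
earlier clauses, or a \emph{\Th-lemma}, that is, a \Th-valid clause over the
atoms of $\phi$. This is the calculus of~\cite{HHK}, where adding a \Th-lemma
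is called an application of \Th-\textsc{learn}. We need one fact about it.

\begin{lemma}
\label{lem:sound}
If an assignment $M$ satisfies the clauses of $\phi$, then every
Fixed-Alphabet-\DPLLT{} proof for $\phi$ contains a \Th-lemma that is false
under $M$.
\end{lemma}
\begin{proof}
Otherwise $M$ satisfies all input clauses and all \Th-lemmas of the proof. It
then satisfies every resolvent, including the empty clause.
\end{proof}

\paragraph{Critical Assignments.}
A \emph{\Th-conflict} is a \Th-unsatisfiable set of literals.
Following~\cite{HHK}, call $M$ \emph{critical} if it satisfies the clauses of
$\phi$ and contains exactly one minimal \Th-conflict $K_M$. A set $Q$ of
critical assignments is \emph{non-interfering} if $K_M\not\subseteq M'$ for all
distinct $M,M'\in Q$.

\begin{theorem}[{\cite[Theorem~2.2]{HHK}}]
\label{thm:criterion}
If $Q$ is a non-interfering set of critical assignments for $\phi$, then every
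Fixed-Alphabet-\DPLLT{} proof for $\phi$ contains at least $|Q|$ \Th-lemmas.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sound}, each $M\in Q$ falsifies a \Th-lemma $C_M$ of the
proof. The complements of its literals form a \Th-conflict inside $M$, which
must contain $K_M$. So any $M'\in Q$ that falsifies $C_M$ contains $K_M$ and
equals $M$, and the map $M\mapsto C_M$ is injective.
\end{proof}

\section{Challenge Problem}
\label{sec:problem}

Let $N\ge1$. A shared location $x$ is initialized to $0$ by a write $w_0$. For
$1\le i\le N$, thread $i$ reads $x$ into $v_i$ (event $r_i$) and then writes
$v_i+1$ to $x$ (event $w_i$). One further thread reads $x$ into $v_{N+1}$
(event $r_{N+1}$) and asserts $v_{N+1}\le N$. The term written by $w_i$ is
denoted by $t_i$:
\[
t_0=0,\qquad t_i=v_i+1\quad(1\le i\le N).
\]
In~\cite{HHK}, $w_0$, $r_{N+1}$ and $v_j$ are called $w_{init}$, $r_{assert}$
and $\mathsf{rv}_{r_j}$.

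\paragraph{Partial-order encodings.}
Each event $e$ has a clock variable $\ck{e}$ and a selection variable
$\sel{e}$. A read $r$ \emph{selects} a write $w$ when $\sel{w}=\sel{r}$. Below,
$w$ and $w'$ range over writes, $r$ ranges over reads, and implications are
read as clauses. The two encodings share the clauses
\begin{align}
&\ck{w_0}\prec\ck{r},\qquad \ck{r_i}\prec\ck{w_i}\quad(1\le i\le N),
  \tag{PPO}\\
&\ck{w}\ne\ck{r},\qquad \ck{w}\ne\ck{w'},\quad \sel{w}\ne\sel{w'}\quad(w\ne w'),
  \tag{RW, WW}\\
&\textstyle\bigvee_{w}\sel{w}=\sel{r},\qquad
  \sel{w}=\sel{r}\Rightarrow\ck{w}\prec\ck{r},
  \tag{RF}\\
&\sel{w_i}=\sel{r_j}\Rightarrow t_i=v_j\quad(0\le i\le N,\ 1\le j\le N+1),
  \tag{VAL}\\
&v_{N+1}>N. \tag{BAD}
\end{align}
The cubic encoding $\phi^3$ adds
\begin{equation}
(\sel{w}=\sel{r}\land\ck{w}\prec\ck{w'})\Rightarrow\ck{r}\prec\ck{w'}.
\tag{FR}
\end{equation}
The quadratic encoding $\phi^2$ instead has a further clock variable $\supv{r}$
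for each read, and adds
\begin{equation}
\sel{w}=\sel{r}\Rightarrow\ck{w}=\supv{r},\qquad
\ck{w}\preceq\ck{r}\Rightarrow\ck{w}\preceq\supv{r}.
\tag{SUP}
\end{equation}
The proofs below are unchanged if the clock disequalities are written as
$\ck{e}\prec\ck{e'}\lor\ck{e'}\prec\ck{e}$, or if (PPO) is closed under
transitivity. We call the atoms $t_i=v_j$ \emph{value equations}. They and
(BAD) are the only atoms that mention the variables $v_j$.

\paragraph{Theories.}
As in~\cite{HHK}, \Th{} combines a total order for clocks, equality for
selection variables, and integer, real or bit-vector arithmetic for values.
Throughout, we assume that there are at least $2N+2$ clock values and $N+1$
selection values, and that the value sort represents $0,\dots,N+1$ without
overflow. This restricts only finite sorts, and it is what the construction
in~\cite[Appendix~A]{HHK} uses. (That appendix asks for $N+1$ values but works
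with $0,\dots,N+1$. If $N$ were the largest value, the negation of (BAD) would
be valid and one lemma would suffice.)

\section{Lower Bounds for Both Encodings}
\label{sec:lower}

Let $\phi$ be either $\phi^3$ or $\phi^2$. The \emph{chain} of the thread order
$1,\dots,N$ consists of the value equations $t_k=v_{k+1}$ for $0\le k\le N$,
namely
\[
0=v_1,\qquad v_1+1=v_2,\qquad\dots,\qquad v_N+1=v_{N+1}.
\]

\begin{lemma}
\label{lem:chain}
Every Fixed-Alphabet-\DPLLT{} proof for $\phi$ contains a \Th-lemma that
negates all equations of the chain and no other value equation.
\end{lemma}
\begin{proof}
Give increasing clocks to the events of the run
\[
w_0,\ r_1,\ w_1,\ \dots,\ r_N,\ w_N,\ r_{N+1},
\]
and give distinct selection values to the writes. For each read $r$, set
$\sel{r}=\sel{w}$ and $\supv{r}=\ck{w}$, where $w$ is the latest write before
$r$. Let $M$ evaluate the clock and selection atoms accordingly, make the chain
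and (BAD) true, and make the other value equations false.

Then $M$ satisfies the clauses of $\phi$. Indeed, (PPO) and (RW,~WW) hold by
construction; (RF), (FR) and (SUP) hold because each read selects just the
latest write before it; and (VAL) holds because $r_j$ selects $w_i$ only for
$j=i+1$. By Lemma~\ref{lem:sound}, some \Th-lemma $C$ of the proof is false
under $M$. In particular, $C$ negates no value equation outside the chain.

Now fix $k\in\{0,\dots,N\}$. Keep the clocks and selections, and let the
counter skip $k$: let $v_1<\dots<v_{N+1}$ be the numbers $0,\dots,N+1$ other
than $k$. The values written and read are
\[
\begin{array}{r|ccccccc}
i       & 0 & \cdots & k-1 & k                & k+1 & \cdots & N\\ \hline
t_i     & 0 & \cdots & k-1 & \boldsymbol{k}   & k+2 & \cdots & N+1\\
v_{i+1} & 0 & \cdots & k-1 & \boldsymbol{k+1} & k+2 & \cdots & N+1
\end{array}
\]
Thus $t_i=v_j$ holds exactly when $j=i+1$ and $i\ne k$. Also $v_{N+1}=N+1$, so
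(BAD) holds. This valuation therefore agrees with $M$ on every atom except
$t_k=v_{k+1}$, which it makes false. The \Th-valid clause $C$ is true under the
valuation and false under $M$, so it negates $t_k=v_{k+1}$.
\end{proof}

\begin{theorem}[{\cite[Theorems~4.2 and~4.3]{HHK}}]
\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, every
Fixed-Alphabet-\DPLLT{} proof for $\phi^3$ or $\phi^2$ contains at least $N!$
\Th-lemmas.
\end{theorem}
\begin{proof}
The formula is symmetric in the threads $1,\dots,N$, so Lemma~\ref{lem:chain}
applies to each of their $N!$ orders. Different orders have different chains,
and hence different \Th-lemmas.
\end{proof}

\begin{example}
For $N=2$, the table gives $(v_1,v_2,v_3)=(1,2,3)$, $(0,2,3)$ and $(0,1,3)$.
These force a single lemma to negate $0=v_1$, $v_1+1=v_2$ and $v_2+1=v_3$,
respectively. Exchanging the two threads gives a second lemma, which negates
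$0=v_2$, $v_2+1=v_1$ and $v_1+1=v_3$.
\end{example}

\section{The Optimal Number of Lemmas}
\label{sec:tight}

The assertion can also run after only some of the threads. Counting these runs
as well gives the right constant. Call a sequence of $m$ distinct threads from
$1,\dots,N$, where $0\le m\le N$, a \emph{path}. The number of paths is
$\sum_{m=0}^N N!/(N-m)!=\lfloor e\,N!\rfloor$. The chain of the path
$(i_1,\dots,i_m)$ is
\[
t_0=v_{i_1},\qquad t_{i_1}=v_{i_2},\qquad\dots,\qquad t_{i_m}=v_{N+1}.
\]
For $m=0$ it is the single equation $t_0=v_{N+1}$.

\begin{theorem}
\label{thm:tight}
In addition to the assumptions of Section~\ref{sec:problem}, suppose that the
value sort represents $0,\dots,2N+1$ without overflow. Then the least number of
\Th-lemmas in a Fixed-Alphabet-\DPLLT{} proof for $\phi^3$, or for $\phi^2$,
lies between $\lfloor e\,N!\rfloor$ and $\lfloor e\,N!\rfloor+N^3+N$.
\end{theorem}
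\begin{proof}
\emph{Lower bound.} Take a path, which by symmetry we may assume is
$(1,\dots,m)$. After $w_0$, run the threads $1,\dots,m$, then $r_{N+1}$, then
the threads $m+1,\dots,N$. Set clocks and selections as in the proof of
Lemma~\ref{lem:chain}. Let $M$ evaluate their atoms accordingly, make (BAD)
true, and make $t_i=v_j$ true exactly when $r_j$ selects $w_i$. As before, $M$
satisfies the clauses and so falsifies a \Th-lemma $C$.

Fix $j\in\{1,\dots,m,N+1\}$. Let $r_j$ receive $N+1$ more than the value of its
selected write, and let every other read receive exactly the value of its
selected write. Then $t_i=i$ for $i<j$, and $t_i=i+N+1$ for $i\ge j$. These
values are distinct, and none equals $v_j$, which is $j+N$ if $j\le m$ and
$m+N+1$ if $j=N+1$. In both cases $v_{N+1}=m+N+1>N$. So the valuation differs
from $M$ only on the chain equation with right side $v_j$, and $C$ negates that
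equation.

Thus $C$ negates the whole chain. Being false under $M$, it negates at most one
value equation with any given right side. We can therefore recover the path
from $C$ by tracing back from $v_{N+1}$ to $t_0$. Distinct paths give distinct
lemmas.

\emph{Upper bound.} For each path, learn the clause that negates its chain and
(BAD). It is valid because the chain implies $v_{N+1}=m\le N$. Write $a_{ij}$
for the atom $\ck{w_i}\prec\ck{r_j}$ and $p_i$ for $\ck{r_i}\prec\ck{w_i}$.
Learn also the $N^3+N$ valid clauses
\[
(a_{ij}\land p_j\land a_{jl})\Rightarrow a_{il},\qquad
\lnot a_{ii}\lor\lnot p_i\qquad(1\le i,j,l\le N).
\]
Suppose that an assignment satisfies $\phi$ and all these lemmas. By (PPO),
every $p_i$ is true, so the true atoms $a_{ij}$ form a strict partial order on
the threads. Starting at $r_{N+1}$, move to a write that the current read
selects, and if this is $w_i$ with $i\ge1$, continue from $r_i$. By (RF), such
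a write exists, and the threads visited descend in the partial order. The walk
therefore reaches $w_0$ without repeating a thread. Read backwards, it is a
path whose chain is true by (VAL). Since (BAD) is true, the lemma of that path
is false, a contradiction. The clauses are thus propositionally unsatisfiable,
and by the completeness of resolution they have a refutation.
\end{proof}

\section{Conclusion}
\label{sec:concl}

The factorial bound holds because a clause that rejects a serial run must
record the order of its threads. The proof never changes a clock or a selection
once the run is fixed. This is why the two encodings need no separate
treatment, and it shows that Theorem~\ref{thm:main} remains true if lemmas may
also use arbitrary new atoms over the clock and selection variables. We make no
claim about proofs with new atoms over the values, or about bit-blasting.

The closest earlier work is~\cite{HHK}, which contains the only previous proof
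of Theorem~\ref{thm:main} that we know. Theorems~\ref{thm:criterion}
and~\ref{thm:main}, the serial runs and their assignments all come from that
paper, and our Lemma~\ref{lem:sound} is the first step in the proof of its
Lemma~2.1. Valuations that break one link appear in its appendix, where they
establish the uniqueness of minimal conflicts. Our table is a uniform version
of them. The simplification is to apply these valuations to the learned clause
itself and then to use symmetry. This removes criticality, non-interference and
the extremal argument. We are not aware of an earlier statement of
Theorem~\ref{thm:tight}.

Counting one lemma per path is the familiar argument for
diamonds~\cite{SSB,BDM}; see~\cite[Section~2.5]{Mon} for an exposition.
Flipping one variable to show that a term or clause must mention it is standard
in lower bounds for normal forms; see~\cite[Appendix~B]{SLVG} for a recent
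instance. Robere, Kolokolova and Ganesh~\cite{RKG} develop the general proof
complexity of SMT solvers, both with and without new literals.

\end{document}
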